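# Realizing the random matrix model of billiards with point-like scatterers: examples and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stöckmann's theory of billiards with randomly distributed scatterers assumes that $N$ consecutive levels form a random matrix spectrum, and that their wave functions have independent Gaussian amplitudes. We ask how many levels $k$ must lie below such a window if the planar billiard may depend on $N$ and on the accuracy required. For Sinai billiards with flux lines $k=0$ is possible: the lowest $N$ wave functions can approximate any orthonormal system, and their levels, after a shift and a change of scale, any spectrum. Without a magnetic field the same holds for real functions with $k=N$. Conversely, without a field, a sufficiently Gaussian window whose levels fill a semicircle needs $k\ge N/250$ for large $N$, and an asymptotically Gaussian window isolated from the other levels needs $k\ge N-1$ for $N\ge6$. The first bound rests on a converse of Courant's theorem proved here, the second on a recent multiplicity bound of Chen, Long and Zhang. If nothing is required of the levels, $k=1$ suffices.

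## 1. Motivation

Microwave resonators filled with small scatterers are a standard testing ground for theories of disorder (Kudrolli *et al* 1995). Stöckmann (2002), cited below as I, proposed a solvable model for them, whose correlation functions were obtained by Guhr and Stöckmann (2004). The Hamiltonian is truncated to $N$ levels of the empty billiard, and two hypotheses are made. The $N$ wave functions at a random point are independent Gaussian variables (Berry 1977), and the $N$ levels are those of a Gaussian random matrix (Bohigas *et al* 1984). Time-reversal symmetry is broken in I for convenience, and the extension to the symmetric case is asked for at its end.

Both hypotheses come from semiclassical reasoning about narrow windows high in the spectrum. It is not obvious how far down in the spectrum they can hold. Colin de Verdière (1987) showed how to prescribe finitely many eigenvalues by imitating a graph with rooms and channels. He also found that magnetic operators on planar graphs can have highly degenerate ground states (Colin de Verdière 1998). In three dimensions a large class of quadratic forms can be synthesized from local ones (Camar-Eddine and Seppecher 2002). Gaussian amplitudes are known for suitably chosen eigenfunctions of the torus (Bourgain 2014). None of these results prescribes the wave functions of a planar billiard, where channels cannot cross.

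In this paper the model of I is obtained as an exact limit of chaotic billiards of increasingly complicated shape. With flux lines it can sit at the bottom of the spectrum. With time-reversal symmetry it can occupy the levels $N+1,\dots,2N$, and no choice of shape reduces the number of levels below it to $o(N)$.

## 2. The model

A *billiard* is a bounded connected open set $\Omega\subset\mathbb R^2$ of area $A$, with the Hamiltonian $H_0=(-\mathrm i\nabla-\mathbf a)^2$ and Dirichlet conditions. It is *field-free* if $\mathbf a=0$. The levels are $E_1\le E_2\le\dots$, and we put $E_0=-\infty$. The normalized wave functions $\psi_n$ are extended by zero, and are real in the field-free case.

All examples will be *Sinai billiards*, obtained by removing finitely many disjoint closed discs from the square $D=(0,1)^2$. Their classical dynamics is chaotic (Sinai 1970). We speak of *flux lines* if $\mathbf a$ is smooth and curl-free on $\overline\Omega$. The flux then passes through the discs and does not affect the classical motion.

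The *window* $(k,N)$ consists of the levels $k+1,\dots,k+N$. Put

$$\Psi(r)=\sqrt A\,\big(\psi_{k+1}(r),\dots,\psi_{k+N}(r)\big)^T,\qquad \tilde E_n=(E_n-E_*)/s, \tag{2.1}$$

where the origin $E_*$ and the unit $s>0$ may depend on the billiard. We add the potential $s\lambda A\sum_{l=1}^L\delta(r-r_l)$, with independent uniform points $r_l\in\Omega$. Truncation to the window gives

$$H=\operatorname{diag}(\tilde E_{k+1},\dots,\tilde E_{k+N})+\lambda\sum_{l=1}^L\overline{\Psi(r_l)}\,\Psi(r_l)^T. \tag{2.2}$$

In I this matrix is replaced by

$$H_{\rm RM}=H_{\rm G}+\lambda\sum_{l=1}^L g_lg_l^\dagger, \tag{2.3}$$

where $H_{\rm G}$ belongs to the Gaussian unitary ensemble and the $g_l$ are independent standard complex Gaussian vectors. With time-reversal symmetry one takes the orthogonal ensemble and real vectors.

Consider a sequence of billiards with $k$ and $N$ fixed. The window is called *Gaussian* if $\Psi(r)$, with $r$ uniform in $\Omega$, converges in law to a standard Gaussian vector. It is called *isolated* if the two adjacent gaps are positive and

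$$\frac{E_{k+N}-E_{k+1}}{\min(E_{k+1}-E_k,\;E_{k+N+1}-E_{k+N})}\to0 .$$

We want to know how small $k$ can be.

## 3. From networks to billiards

Fix disjoint closed rectangles $C_1,\dots,C_M\subset D$, called *cells*. We identify $z\in\mathbb C^M$ with the step function equal to $z_j/\sqrt{|C_j|}$ on $C_j$ and zero elsewhere.

A Hermitian $M\times M$ matrix $T$ is *realized at offset $k$* if there is a sequence of Sinai billiards with $A\to1$ such that:

- $\tilde E_k\to-\infty$ and $\tilde E_{k+M+1}\to+\infty$;
- $\tilde E_{k+1},\dots,\tilde E_{k+M}$ converge to the eigenvalues of $T$;
- the corresponding wave functions converge in $L^2(D)$ to eigenvectors of $T$.

By a diagonal argument, the matrices realized at a given offset form a closed set, both with flux lines and field-free.

A *network* is a Hermitian form $Q(z,x)$ in the cell variables $z$ and finitely many auxiliary variables $x$, whose non-zero off-diagonal elements define a planar graph. The diagonal is unrestricted. The network is *field-free* if its off-diagonal elements are real and non-positive. *Eliminating* variables means taking the Schur complement.

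Suppose that the block $Q_{xx}$ is invertible with $k$ negative eigenvalues. We shall realize

$$T=Q_{zz}-Q_{zx}Q_{xx}^{-1}Q_{xz} \tag{3.1}$$

in four steps. The second is a version of the method of Colin de Verdière (1987).

We use the following standard consequence of the min-max principle. Let forms $q_j$, uniformly bounded below, and a limit form $q$ satisfy two conditions:

(a) every sequence bounded in norm and energy has a subsequence converging in norm to an element of the domain of $q$, whose energy is at most the lower limit of the energies;

(b) every element of that domain is the norm limit of a sequence whose energies converge to its energy.

Then the eigenvalues converge, and the eigenfunctions converge along a subsequence. If the domain of $q$ has finite dimension, the remaining eigenvalues tend to $+\infty$.

**(i) Removal of the auxiliary variables.** Put $Q_\delta(z,x)=Q(z,x/\sqrt\delta)$. For non-real $\zeta$, block inversion gives

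$$(Q_\delta-\zeta)^{-1}\to(T-\zeta)^{-1}\oplus0\qquad(\delta\to0).$$

Moreover $\delta Q_\delta\to0\oplus Q_{xx}$. Hence $k$ eigenvalues of $Q_\delta$ tend to $-\infty$, the next $M$ eigenvalues and their eigenspaces tend to those of $T$, and the others tend to $+\infty$. It is therefore enough to give every auxiliary variable a small cell of its own, and to realize the matrix $Q_\delta$ at offset zero.

**(ii) Rooms and channels.** Since edges may bend, the planar graph can be drawn in $D$ with its vertices $v$ at the prescribed cells $C_v$. Thicken the edges $e$ to disjoint polygonal channels $S_e$, each meeting its two cells along a segment. Let $c_e>0$ be the least Dirichlet integral over $S_e$ of a function equal to $0$ and $1$ on the two ends.

To give an edge a phase $\theta_e\neq0$, remove two small discs on opposite sides of its channel. Join their centres by a strip, narrower than the discs, which crosses the channel. On the strip put $\mathbf a=\theta_e\nabla\chi_e$, where $\chi_e$ rises smoothly from $0$ to $1$ across it. Elsewhere put $\mathbf a=0$. This field is smooth and curl-free on the remaining domain $O$.

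Let $\rho$ equal $1$ on the cells, $\epsilon w_e$ on $S_e$, and $\epsilon^2$ elsewhere, with $w_e>0$. Let $U$ be smooth and equal to a constant $U_v$ on $C_v$. In $L^2(\rho\,\mathrm dr)$ consider

$$q_\epsilon(f)=\int_O\rho\,\big(\epsilon^{-1}|(\nabla-\mathrm i\mathbf a)f|^2+U|f|^2\big),\qquad f\in H^1_0(O). \tag{3.2}$$

We identify $f$ with $\sqrt\rho f\in L^2(D)$ and claim that the limit for $\epsilon\to0$ is the form on step functions

$$\sum_{e=vv'}w_ec_e\,|f_v-\mathrm e^{-\mathrm i\theta_e}f_{v'}|^2+\sum_vU_v|C_v|\,|f_v|^2. \tag{3.3}$$

To check (a), let norm and energy be bounded. On each cell $\int|\nabla f|^2=O(\epsilon)$, so a subsequence converges in $H^1$ to a constant $f_v$. On a channel $\mathbf a$ can be gauged away. The Dirichlet integral there is bounded and the traces at the ends converge, so $f$ is bounded in $H^1(S_e)$. The channel thus carries mass $O(\epsilon)$, and weak lower semicontinuity gives its term in (3.3). Finally, the diamagnetic and Friedrichs inequalities give $\int_O|f|^2=O(1/\epsilon)$, so the rest of $O$ also carries mass $O(\epsilon)$.

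For (b), take the constants on the cells and the minimizers on the channels, and extend this function once to $H^1_0(O)$. The extension contributes $O(\epsilon)$.

With the variables $\sqrt{|C_v|}f_v$, we can choose $w_e$ and $\theta_e$ so that (3.3) has the off-diagonal elements of $Q_\delta$, and then $U_v$ so that it has the same diagonal. For a field-free network all $\theta_e$ vanish.

**(iii) Conversion to a potential.** Fix $\epsilon$ and mollify $\rho$. The weights stay between two positive constants and converge almost everywhere, so (a) and (b) hold again. For smooth $\rho$, the substitution $\psi=\sqrt\rho f$ turns $\epsilon q_\epsilon$ into the form of

$$(-\mathrm i\nabla-\mathbf a)^2+W,\qquad W=\epsilon U+\frac{\Delta\sqrt\rho}{\sqrt\rho}. \tag{3.4}$$

After a shift of the energy, the smooth function $W$ is positive on $\overline O$.

**(iv) Conversion to hard discs.** At every $p\in h\mathbb Z^2\cap O$ further than $h$ from $\partial O$, remove the closed disc of radius $\exp[-2\pi/(h^2W(p))]$. As $h\to0$, the forms $\int|\nabla\psi|^2$ of the perforated domains, with Dirichlet conditions, converge in the sense of (a) and (b) to $\int(|\nabla\psi|^2+W|\psi|^2)$ on $H^1_0(O)$. This is the classical homogenization theorem for small holes (Cioranescu and Murat 1997, Marchenko and Khruslov 2006; see also Dal Maso and Malusa 1995). The terms containing $\mathbf a$ are continuous under weak convergence in $H^1_0(O)$, so they may be added on both sides. The total area of all the discs can be made arbitrarily small.

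Taking the four limits in turn, we obtain our first intermediate result.

**Lemma 1.** *If the auxiliary block of a network is invertible with $k$ negative eigenvalues, then the matrix (3.1) is realized at offset $k$ with flux lines. If the network is field-free, so are the billiards.*

## 4. Broken time-reversal symmetry

Let $T$ be any Hermitian matrix. After a shift we may write $T=F^\dagger F$. The components of $Fz$ can be computed from $z$ by copying, multiplying by constants, and adding two numbers at a time. Introduce an auxiliary variable for each result. This gives linear relations $\ell_\nu(z,x)=0$, each in at most three variables, which determine $x$ uniquely from $z$.

Draw the incidence graph of variables and relations in the plane, with simple crossings. By inserting copies we may assume that each crossing is between two relations $x'=x$ and $y'=y$. Replace these by

$$u=x+y,\qquad x'=u-y,\qquad y'=u-x. \tag{4.1}$$

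This is the linear version of the crossover known from planar Boolean circuits (McColl 1981). Placing $u$ at the crossing, and the three relations in three of the four sectors around it, removes the crossing.

Now consider

$$Q=\sum_{\text{outputs}}|x_i|^2+\beta\sum_\nu|\ell_\nu(z,x)|^2 . \tag{4.2}$$

Its graph is obtained by replacing each relation by an edge or a triangle, so it is planar. The auxiliary block is positive definite, because the relations with $z=0$ force $x=0$. The eliminated form $\min_xQ(z,x)$ increases to $|Fz|^2$ as $\beta\to\infty$. Lemma 1 gives:

**Lemma 2.** *Every Hermitian matrix is realized at offset zero with flux lines.*

## 5. Time-reversal symmetry

The squares in (4.2) contain off-diagonal terms of both signs, and are not available without a field. Instead we shall use two resistor networks whose couplings cancel.

Let terminals be placed on a circle. A symmetric array $K_{vv'}$, $v\ne v'$, is *circularly positive* if $\det(K_{p_iq_j})>0$ whenever $p_1,\dots,p_m,q_m,\dots,q_1$ are distinct terminals in circular order. This is an open condition. We need the following theorem (Curtis *et al* 1998, Colin de Verdière *et al* 1996):

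*If $K$ is circularly positive, the matrix with off-diagonal elements $-K_{vv'}$ and zero row sums is obtained by eliminating the interior nodes of a resistor network drawn inside the circle.*

The interior block is positive definite, and we may change the diagonal at the terminals at will. By inversion the network can also be drawn outside the circle.

For distinct points of the real line, closed to a circle at infinity, the array $|p-q|^{-\gamma}$ is circularly positive for every $\gamma>0$. Indeed, a map $p\mapsto-1/(p-c)$ only multiplies rows and columns by positive factors, so we may assume $p_1<\dots<p_m<q_m<\dots<q_1$. Writing $(q-p)^{-\gamma}$ as a Laplace transform, we get

$$\det\big((q_j-p_i)^{-\gamma}\big)=\int_{0<\tau_1<\dots<\tau_m}\det(\mathrm e^{\tau_lp_i})\det(\mathrm e^{-\tau_lq_j})\prod_l\frac{\tau_l^{\gamma-1}\,\mathrm d\tau_l}{\Gamma(\gamma)}. \tag{5.1}$$

Both factors are positive generalized Vandermonde determinants. By multilinearity, circular positivity persists if the points are replaced by non-zero finite positive measures on disjoint compact intervals.

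Now let $F$ be any real $k\times M$ matrix, $k\ge1$. Let $J$ be a real symmetric tridiagonal $M\times M$ matrix with non-positive off-diagonal elements. We shall realize $J-F^TF$.

**(i) The inner network.** Choose points

$$a_1<b_1<\dots<a_k<b_k<y_1<\dots<y_M,$$

and put $y_{M+1}=\infty$. Attach variables $t_n$, $t_n'$ and $z_j$ to $a_n$, $b_n$ and $y_j$. Inside the circle place a network for the array $|p-q|^{-1}$.

For the moment we impose $t'=-t$. The matrix element between $t_n$ and a terminal at $y>b_n$ is then

$$\frac1{y-b_n}-\frac1{y-a_n}=\int_y^\infty\phi_n,\qquad \phi_n(y)=\int_{a_n}^{b_n}\frac{2\,\mathrm dp}{(y-p)^3}. \tag{5.2}$$

With its interior nodes eliminated, the inner network therefore contributes

$$t^TPt+2t^TB\Sigma z+z^TZz. \tag{5.3}$$

Here $\Sigma_{ij}=1$ for $i\ge j$ and $\Sigma_{ij}=0$ otherwise, and

$$P_{nm}=\int_{a_m}^{b_m}\phi_n\quad(n<m),\qquad B_{nj}=\int_{y_j}^{y_{j+1}}\phi_n .$$

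These elements are positive, so a second resistor network has the right sign to cancel them.

**(ii) The outer network.** The integrals of finitely many integrable functions against a positive measure are reproduced by a positive measure with finitely many atoms in the same set (Richter 1957). Hence $B_{nj}=\int\phi_n\,\mathrm d\mu_j$ for all $n$, where $\mu_j$ has finite support in the open interval $(y_j,y_{j+1})$.

Integrate $2|p-q|^{-3}$ against the Lebesgue measures on the intervals $[a_n,b_n]$ and against the $\mu_j$. The result is a circularly positive array with blocks $P$ (off the diagonal), $B$, and some $Y$. By openness, for every symmetric $P'$ near $P$ and every $B'$ near $B$, there is an outer network contributing

$$-t^TP't-2t^TB'x-x^TYx. \tag{5.4}$$

Its terminals are the $t_n$ and new variables $x_j$, drawn just outside the $z_j$. We keep $Y$ fixed.

**(iii) The ladder.** To supply the factor $\Sigma$, add

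$$\Gamma\sum_{j=1}^M\omega^j\,(x_j^2-2x_jx_{j-1}-2x_jz_j)=\Gamma\,(x^TK_1x-2x^TK_2z), \tag{5.5}$$

where $x_0=x_{M+1}=0$, $\Gamma>0$ and $0<\omega<1/4$. The graph remains planar. Passing to the variables $\omega^{j/2}x_j$ shows that $K_1$ is positive definite. The equation $K_1x=K_2z$ reads

$$x_j-x_{j-1}-\omega x_{j+1}=z_j,$$

so $K_1^{-1}K_2\to\Sigma$ as $\omega\to0$.

Choose first $\omega$ small and then $\Gamma$ large. The matrix $G=(\Gamma K_1-Y)^{-1}$ is then positive definite and as small as we like, and $\Sigma'=\Gamma GK_2$ is as close to $\Sigma$ as we like. Eliminating $x$ from the sum of (5.3)–(5.5) leaves

$$t^T(P-P'-B'GB'^T)\,t+2t^T(B\Sigma-B'\Sigma')\,z+z^TZ'z, \tag{5.6}$$

where $Z'$ does not depend on $P'$ and $B'$. Now put

$$B'=(B\Sigma-\eta F)\Sigma'^{-1},\qquad P'=P-B'GB'^T-\eta^2\sigma\mathbf 1 .$$

For small $\eta>0$, with $\omega$ and $\Gamma$ chosen as above, these matrices are allowed in (5.4) for all $0<\sigma\le1$. Expression (5.6) becomes

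$$\eta^2\sigma|t|^2+2\eta\,t^TFz+z^TZ'z .$$

Add $\sigma^{-1}z^TJz$, whose edges run along the circle. Multiplying the whole form by $\sigma$ and eliminating $t$, we obtain

$$J-F^TF+\sigma Z'. \tag{5.7}$$

Every block eliminated so far was positive definite.

**(iv) The constraint.** Instead of imposing $t'=-t$, add $-\beta|u|^2$, where $u=t+t'$. This term has non-positive off-diagonal elements and joins only neighbours on the circle. We thus have a field-free network.

Use $t,u$ as variables in place of $t,t'$, and perform the same eliminations. What remains is a form in $z$ and $u$, with $zz$ block (5.7), a $zu$ block independent of $\beta$, and $uu$ block $-\beta\mathbf 1+O(1)$. For large $\beta$ the auxiliary block is therefore invertible with exactly $k$ negative eigenvalues. Eliminating $u$ changes (5.7) by $O(1/\beta)$. Applying lemma 1, and letting $\beta\to\infty$ and then $\sigma\to0$, we arrive at:

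**Lemma 3.** *Let $J$ be real, symmetric and tridiagonal with non-positive off-diagonal elements, and let $F$ be a real $k\times M$ matrix. Then $J-F^TF$ is realized field-free at offset $k$.*

The offset does not depend on the number of cells. This is what allows arbitrary accuracy at a fixed place in the spectrum.

## 6. The shape average

Let $f_1,\dots,f_N$ be orthonormal in $L^2(D)$, and let $e_1<\dots<e_N$. Approximate the $f_n$ by orthonormal step functions $\hat f_n$ on sufficiently many cells. For $\Lambda>e_N$ put

$$T=\Lambda\mathbf 1-\sum_{n=1}^N(\Lambda-e_n)\hat f_n\hat f_n^\dagger. \tag{6.1}$$

Its lowest eigenvalues are the $e_n$, and all others equal $\Lambda$. Lemma 2 applies to $T$. For real functions lemma 3 applies as well, with $k=N$. Refining the cells and letting $\Lambda\to\infty$ gives our main example.

**Theorem 1.** *For any orthonormal $f_1,\dots,f_N\in L^2(D)$ and any $e_1<\dots<e_N$, there is a sequence of Sinai billiards with flux lines, with $A\to1$, such that for $k=0$*

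$$\psi_{k+n}\to f_n\ \text{ in }L^2(D),\qquad \tilde E_{k+n}\to e_n\qquad(1\le n\le N),$$

*while $\tilde E_k\to-\infty$ and $\tilde E_{k+N+1}\to+\infty$. If the $f_n$ are real, the same holds for field-free Sinai billiards with $k=N$.*

We now take for the $f_n$ independent standard Gaussian variables on the probability space $D$. Approximate the eigenvalue law of $H_{\rm G}$ by laws with finitely many atoms $e_1<\dots<e_N$. Assign to each atom a billiard from theorem 1, with increasing accuracy.

The matrix (2.2) then converges in law to $\operatorname{diag}(e)+\lambda\sum_l g_lg_l^\dagger$, with $e$ independent of the $g_l$. The law of the last sum is invariant under unitary conjugation, or orthogonal conjugation in the real case. Hence we have:

**Corollary.** *For every $N$ there is a sequence of finite ensembles of Sinai billiards with flux lines such that, for all fixed $L$ and $\lambda$, the joint eigenvalue law of (2.2) with $k=0$ converges to that of (2.3). The real version of (2.3) is obtained in the same way from field-free Sinai billiards with $k=N$.*

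In particular, the density of states of the model solved in I is a weak limit of doubly averaged densities of truncated billiard Hamiltonians.

## 7. The lower bounds

We now show that the offset $N$ is not an artefact of the construction. Throughout this section the billiards are field-free and otherwise arbitrary. Two situations have to be distinguished.

**(i) Isolated windows**

Suppose that the window $(k,N)$ is Gaussian and isolated. We shall make it exactly degenerate by a small potential, following the stability argument of Colin de Verdière (1988).

Let $X$ be a standard Gaussian vector in $\mathbb R^N$, and let $\chi\ge0$ be a non-zero continuous function of compact support. On symmetric matrices the linear map

$$S\mapsto\big\langle\chi(X)\,(X^TSX)\,XX^T\big\rangle$$

is positive definite, hence invertible. So there are continuous functions $h_S$ of compact support, linear in $S$, with $\langle h_S(X)XX^T\rangle=S$. The potential $h_S(\Psi(r))$ is bounded by $C_N\|S\|$, and its matrix in the window tends to $S$ along the sequence.

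Embed a billiard far along the sequence isometrically in a smooth Riemannian sphere. Approximate it from inside by a smooth domain, replace the hard wall by a high smooth potential, and mollify $h_S(\Psi)$. The eigenvalues, the spectral subspace of the window and the matrix elements converge in these steps. After a shift and a change of scale we obtain, for any $\epsilon>0$, a smooth Schrödinger operator $H_1$ on the sphere with the following properties:

- It has $k$ eigenvalues below $-1$, then $N$ in $[-\epsilon^2,\epsilon^2]$, and all others above $1$.
- Let $\Pi$ project onto the middle $N$ levels. There are smooth real potentials $U_S$, linear in $S$, such that $|U_S|\le C_N\|S\|$ and, in a suitable orthonormal basis, $\|\Pi U_S\Pi-S\|\le\epsilon\|S\|$.

For $\|S\|\le1$ and $\epsilon C_N\le1/2$, the block of $H_1+\epsilon U_S$ complementary to $\Pi$ has $k$ negative eigenvalues and an inverse of norm at most $2$. Its elimination leaves a symmetric matrix

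$$\mathcal F(S)=\epsilon S+O(\epsilon^2), \tag{7.1}$$

which is continuous in $S$. The constant in the error depends only on $N$. For small $\epsilon$, the map $S\mapsto S-\mathcal F(S)/\epsilon$ sends the unit ball into itself. By Brouwer's theorem $\mathcal F(S)=0$ for some $S$. Then zero is an eigenvalue of $H_1+\epsilon U_S$ of multiplicity $N$, with exactly $k$ eigenvalues below it.

For a smooth metric and a smooth real potential on the two-sphere, an eigenvalue with $k$ eigenvalues strictly below it has multiplicity at most $2k+1$ (Nadirashvili 1988). For $k\ge3$ its multiplicity is at most $k+1$ (Chen *et al* 2026). If $N\ge6$, the first bound gives $k\ge3$, and the second applies.

**Theorem 2.** *If a sequence of field-free billiards has an isolated Gaussian window $(k,N)$, then $k\ge(N-1)/2$. If $N\ge6$, then $k\ge N-1$.*

The second assertion is the only statement in this paper that depends on the preprint of Chen *et al*. It shows that the offset in theorem 1 can be lowered by at most one.

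**(ii) Arbitrary windows**

Without gaps the preceding argument fails. In its place we use the following converse of Courant's theorem, which is proved in the appendix.

**Theorem 3.** *In any field-free planar billiard, let $m\ge1$ and $E>E_{4m+1}$. Then there are $m+1$ Lipschitz functions $\varphi$ with pairwise disjoint compact supports in $\Omega$, each satisfying $\int|\nabla\varphi|^2<E\int\varphi^2$.*

For the energies $\mathfrak L_m$ of spectral minimal partitions (Helffer *et al* 2009), this complements the known bound $E_{m+1}\le\mathfrak L_{m+1}$ by $\mathfrak L_{m+1}\le E_{4m+1}$. The disjointly supported functions behind higher-order Cheeger inequalities (Lee *et al* 2014) lose a constant factor in the energy. That would be useless here, since the window may be far narrower than its distance from the ground state.

We measure the delocalization of the window by

$$\kappa=\inf\int_Sw^2, \tag{7.2}$$

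where $w$ runs over the normalized real combinations of $\psi_{k+1},\dots,\psi_{k+N}$, and $S$ over the subsets of $\Omega$ of area at least $A/2$.

Apply theorem 3 with $m=2k+1$ and $E>E_{8k+5}$. Of the $2k+2$ functions keep the $k+1$ with the smallest supports. These supports cover at most half of $\Omega$. Some normalized combination $f$ of these functions is orthogonal to $\psi_1,\dots,\psi_k$, and its energy is less than $E$.

Let $w$ be the projection of $f$ onto the window. Since $f$ vanishes on half of the area,

$$\|w\|^2=\int fw\le\sqrt{1-\kappa}\,\|w\| .$$

Thus $f$ has weight at least $\kappa$ above the window, and $E>(1-\kappa)E_{k+1}+\kappa E_{k+N+1}$. Letting $E$ decrease to $E_{8k+5}$, we obtain:

**Theorem 4.** *For every field-free planar billiard and every window $(k,N)$,*

$$E_{8k+5}-E_{k+1}\ \ge\ \kappa\,(E_{k+N+1}-E_{k+1}). \tag{7.3}$$

To evaluate $\kappa$, let $x_0=0.674\ldots$ be the median of the modulus of a standard Gaussian variable. For normalized $w$ put $X=\sqrt A\,w(r)$. Then

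$$\int_Sw^2\ \ge\ \tfrac12x_0^2-\big\langle(x_0^2-X^2)_+\big\rangle .$$

For a Gaussian window the right-hand side converges, uniformly in $w$ by compactness, to

$$\frac1{\sqrt{2\pi}}\int_{-x_0}^{x_0}x^2\mathrm e^{-x^2/2}\,\mathrm dx=0.0713\ldots$$

So $\kappa\ge0.07$ once the amplitudes are sufficiently close to Gaussian.

Now let $N\to\infty$ with $\kappa\ge0.07$. Map the extreme levels of the window affinely to $\pm1$, and suppose that the distribution of its levels tends to the semicircle law, as it does for $H_{\rm G}$. By (7.3), at most $7k+4$ of them lie below $-0.86$. The semicircle law gives this region a weight exceeding $0.03$. Therefore

$$k\ \ge\ N/250\qquad\text{for all large }N. \tag{7.4}$$

In particular, with time-reversal symmetry the two hypotheses of I cannot both hold for the lowest $N$ levels as $N\to\infty$, even if $o(N)$ levels at the bottom are exempted.

## 8. Gaussian amplitudes alone

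It remains to see whether the Gaussian amplitudes alone are responsible for (7.4). They exclude $k=0$, since the ground state has constant sign. We show that they allow $k=1$.

Take numbers $\xi_1<\dots<\xi_q$ of mean zero and variance one. The Laplacian of the path with the conductances

$$\gamma_i=-\frac{\xi_1+\dots+\xi_i}{\xi_{i+1}-\xi_i}>0,\qquad 1\le i<q,$$

has the eigenvector $\xi$ with eigenvalue one.

Label $q^N$ cells of equal area by the words $(i_1,\dots,i_N)$ in lexicographic order. Let $v_n$ be the unit vector proportional to $\xi_{i_n}$. If two consecutive words first differ in the $n$th letter, which changes from $i$ to $i+1$, join them by the conductance $R^{2n}q^{N-n}\gamma_i$. Call the resulting path Laplacian $J_0$.

For $R\to\infty$, the form $R^{-2n}J_0$ converges in the sense of section 3. The limit is defined on the vectors depending only on $i_1,\dots,i_n$, and acts there as the above path Laplacian in the letter $i_n$. It has the eigenvector $v_n$ with eigenvalue one. Hence there are unit vectors $\tilde v_n\to v_n$ lying in the spectral subspaces of $J_0$ for intervals $R^{2n}[1-o(1),1+o(1)]$.

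Add $N-1$ further cells with unit vectors $u_1,\dots,u_{N-1}$, and put

$$J=J_0-\sum_{n<N}R^{2n+1}u_nu_n^T,\qquad b=\sqrt2\sum_{n\le N}R^n\tilde v_n+\sqrt2\sum_{n<N}R^{n+1/2}u_n. \tag{8.1}$$

The terms of $b$ belong to mutually orthogonal spectral subspaces of $J$. For $t=\tau R^{2n}$, uniformly in $1/2\le\tau\le2$, we find

$$b^T(J+t)^{-1}b\ \to\ \frac2{1+\tau}+2(N-n)-2(N-n). \tag{8.2}$$

The three terms come from $\tilde v_n$, from the $\tilde v_j$ with $j>n$, and from the $u_j$ with $j\ge n$. The left-hand side therefore equals one for some $\tau\to1$.

For this value, $(J+t)^{-1}b$ is an eigenvector of $J-bb^T$ with eigenvalue $-t$. After multiplication by $R^n$, the contribution of $\tilde v_n$ tends to $v_n/\sqrt2$, and all other contributions are $O(R^{-1/2})$.

We have found $N$ distinct negative eigenvalues. Since $J$ has only $N-1$, the rank-one perturbation $J-bb^T$ has no others. Its lowest $N$ eigenvectors thus approach $v_N,\dots,v_1$. Lemma 3 realizes this matrix at offset one. Finally let the $q^N$ cells exhaust the area of $D$, and let the empirical distribution of the $\xi_i$ tend to the Gaussian.

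**Theorem 5.** *For every $N$ there is a sequence of field-free Sinai billiards in which $\sqrt A\,(\psi_2,\dots,\psi_{N+1})$, evaluated at a uniform point, converges in law to $N$ independent standard Gaussian variables.*

The spacings in this example shrink geometrically towards the top of the window, in agreement with (7.3).

## 9. Discussion

For the least number $k$ of levels below a Gaussian window of $N$ levels we have found:

| Billiard | Condition on the levels | Least $k$ |
|---|---|---|
| with flux lines | isolated, any prescribed spacings | $0$ |
| field-free | none | $1$ |
| field-free | semicircle law, $N$ large | between $N/250$ and $N$ |
| field-free | isolated, any prescribed spacings, $N\ge6$ | $N-1$ or $N$ |

The broken symmetry in I is thus more than a convenience. With flux lines, the truncation to the lowest levels can satisfy both hypotheses to any accuracy. Without a field, planarity forces a number of levels proportional to $N$ to be left out. The results have the following limitations.

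(i) The examples depend on $N$ and on the accuracy, and the number of discs is not bounded. They do not prove the conjectures of Berry or of Bohigas *et al* for a fixed shape. The lower bounds, on the other hand, hold uniformly in the shape.

(ii) The point scatterers enter through the truncated matrix (2.2), as in the solvable model of I. The renormalized limit without truncation has not been considered.

(iii) The constant in (7.4) has not been optimized, and the choice between $N-1$ and $N$ in the last row remains open.

## Appendix. A converse of Courant's theorem

We prove theorem 3 by means of the Borsuk–Ulam theorem. Arguments of this kind have been used for exact multiplicities on graphs by Lovász and Schrijver (1998).

Call $\varphi$ a *trial function* if it is Lipschitz, has compact support in $\Omega$, and satisfies $\int|\nabla\varphi|^2<E\int\varphi^2$. Suppose that no $m+1$ trial functions have pairwise disjoint supports.

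**(i) Low components.** Since $E>E_{4m+1}$, there is a real subspace of $C_c^\infty(\Omega)$ of dimension $4m+1$ whose non-zero elements are trial functions. Let $\mathbb S$ be its unit sphere.

For $u\in\mathbb S$ and small $\delta>0$, the function $(|u|-\delta)_+$ is a trial function. Its support meets finitely many nodal domains of $u$, and its restriction to one of them is again a trial function. Hence $u$ has no zero on some compact connected set containing the support of a trial function. The same set serves for all elements of $\mathbb S$ near $u$. By compactness, $\mathbb S$ has a triangulation, symmetric under $u\to-u$, such that one such set serves for each closed simplex $\sigma$.

Fix a square grid. Let $K_\sigma$ be the union of the closed grid squares in $\Omega$ on which no $u\in\sigma$ has a zero. Call a connected component of $K_\sigma$ *low* if it contains the support of a trial function. For a sufficiently fine grid the following statements hold:

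- Each $K_\sigma$ has at least one low component, and by our supposition at most $m$.
- On each component, all $u\in\sigma$ have one common sign.
- If $\tau$ is a face of $\sigma$, every low component of $K_\sigma$ lies in a low component of $K_\tau$ with the same sign.

**(ii) Lifting to three dimensions.** This step uses planarity. Let $K$ be a connected finite union of closed grid squares. Its *holes* $B$ are the bounded components of its complement. Let $\hat K$ be the union of $K$ and its holes. This is a connected planar polyhedron with connected complement, and is therefore contractible. Define the compact set

$$Y(K)=\big(K\times[0,|\hat K|]\big)\ \cup\ \bigcup_B\big(\overline B\times[\,|B|,|\hat K|\,]\big)\ \subset\mathbb R^3, \tag{A.1}$$

where $|\cdot|$ denotes area. It has three properties.

First, $Y(K)$ is contractible, since it retracts by vertical deformation onto its top face $\hat K\times\{|\hat K|\}$.

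Second, $K\subset K'$ implies $Y(K)\subset Y(K')$. Indeed $\hat K\subset\hat K'$, and a point of a hole $B$ of $K$ lies either in $K'$ or in a hole of $K'$ contained in $B$.

Third, disjoint sets $K$ and $K'$ have disjoint lifts. If neither lies in a hole of the other, then $\hat K$ and $\hat K'$ are disjoint. If $K'$ lies in a hole $B$ of $K$, then $\hat K'\subset B$, because the complement of $B$ is connected and unbounded. Thus $|\hat K'|<|B|$, and $Y(K')$ lies strictly below the part of $Y(K)$ over $B$.

**(iii) An odd map.** Let $Y_\sigma\subset\mathbb R^3\times\{\pm1\}$ be the union of the lifts of the low components of $K_\sigma$, each labelled with its sign. Let $\mathcal B_\sigma$ be the space of probability measures on $Y_\sigma$ with at most $m$ atoms, in the weak topology.

This space is contractible. Contract each of the disjoint compact pieces of $Y_\sigma$ to a point, carrying the atoms along. There are at most $m$ pieces, so what remains is the full simplex of probability measures on these points. Moreover, $\mathcal B_\sigma\subset\mathcal B_\tau$ if $\tau$ is a face of $\sigma$, and $\mathcal B_{-\sigma}$ is $\mathcal B_\sigma$ with the signs reversed.

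A simplex of the barycentric subdivision of $\mathbb S$ is a chain $\sigma_0\subset\dots\subset\sigma_d$. By induction on $d$ we map it continuously into $\mathcal B_{\sigma_0}$. Its boundary has already been mapped into that space, and contractibility allows the extension. We do this for one simplex of each antipodal pair, and reverse the signs on the other.

Multiplying each atom by its sign, we obtain a continuous odd map

$$u\ \mapsto\ \mu_u=\sum_{i=1}^mc_i\,\delta_{p_i},\qquad c_i\in\mathbb R,\quad p_i\in\mathbb R^3. \tag{A.2}$$

Atoms of opposite sign lie in disjoint lifts, so $\mu_u\ne0$.

**(iv) The contradiction.** Let $v(c,p)\in\mathbb R^d$ be the vector of all moments of degree at most $m$ of a measure of the form (A.2). Polynomials of this degree interpolate arbitrary values at $m$ points, so $v\ne0$ whenever the measure is non-zero.

The pairs $(c,p)$ with $|c|=1$ and $v(c,p)\neq0$ form a manifold of dimension $4m-1$. For a linear map $\mathcal L:\mathbb R^d\to\mathbb R^{4m}$, the equation $\mathcal Lv(c,p)=0$ imposes $4m$ independent conditions on $\mathcal L$. The solutions $(c,p,\mathcal L)$ thus form a manifold of dimension $4md-1$. Its projection to the $4md$-dimensional space of maps $\mathcal L$ has measure zero.

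Choose $\mathcal L$ outside this projection. Applying it to the moments of $\mu_u$ gives a continuous odd map from the $4m$-dimensional sphere $\mathbb S$ to $\mathbb R^{4m}\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem, and theorem 3 follows. ∎
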